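\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Scalar or distributed optimal control for the one-dimensional
bilinear heat equation with endpoint constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a scalar control $u(t)$ remains optimal for the equation
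$y_t=y_{xx}+uy$ on an interval, with prescribed final state, once all
distributed controls $u(t,x)$ are allowed. For the cost
$\iint(y^2+\frac r2u^2)$, Dirichlet or Neumann conditions and a nonzero initial
state, this can happen only in the Neumann case with constant data $y(0)=c$,
$y(T)=\lambda c$, $\lambda>0$. For such data, we prove that the constant control
is a global minimizer of the energy $\iint u^2$ for every horizon $T$ if and only
if $\lambda\le e^\pi$. On the unit interval and for a given $T\ge1/\pi$, the
exact condition is $\ln\lambda\le\frac12(\pi^2T+1/T)$. Above the threshold the
minimizer is not unique. For the full cost and large $r$, the scalar feedback law
is optimal strictly below the same threshold and not optimal strictly above it;
it is optimal for every $r$ when $\lambda\le14$. The main tool is a sharp
nonlinear Wirtinger inequality, proved with a Lax pair and a conformal map.

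\medskip\noindent\textbf{Key words:} Bilinear heat equation, endpoint constraint,
global optimality, symmetry breaking, Lax pair.
\end{abstract}

\section{Introduction and the problem statement}

Optimal control problems for bilinear systems are not convex, so a control that
satisfies the optimality system need not be optimal. Uniqueness is known under
smallness conditions on the horizon or on the data (see \cite{AB,BL}), and for
stable systems with a sparse cost and a large control weight \cite{ED}. It can
fail in semilinear tracking problems \cite{Pighin}. These results concern a free
endpoint.

For a prescribed endpoint, Yahyaoui, Lafhim and Ouzahra \cite{YLO} obtained a
feedback formula for commutative systems with a scalar control. They apply their
results to the heat equation twice. With a distributed control, they obtain an
optimal control as a weak limit. With a scalar control and the target
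$y_d=\lambda y_0$, they obtain an explicit law. This suggests a question:
\emph{when a scalar control reaches the target, can a distributed control reach
it at a lower cost?}

Let $\Omega=(0,L)$ and $Q=(0,T)\times\Omega$, and denote by $\|\cdot\|$ and
$\|\cdot\|_Q$ the norms of $L^2(\Omega)$ and $L^2(Q)$. We study the system
\begin{equation}\label{sys}
\begin{cases}
y_t=y_{xx}+u(t,x)y&\text{in }Q,\\
y_x(t,0)=y_x(t,L)=0,&t\in(0,T),\\
y(0)=y_0\in H^1(\Omega),
\end{cases}
\end{equation}
with the admissible set $U_{ad}=\{u\in L^2(Q):y(T)=y_d\}$ and the costs
\[
J(u)=\|y\|_Q^2+\frac r2\|u\|_Q^2\quad(r>0),\qquad E(u)=\|u\|_Q^2 .
\]
The corresponding problems are
\[
(P)\quad\begin{cases}\min J(u)\\u\in U_{ad}\end{cases}
\qquad\qquad
(P_\infty)\quad\begin{cases}\min E(u)\\u\in U_{ad}.\end{cases}
\]
A control is called scalar if it does not depend on $x$. Theorem \ref{flat} shows
that, for $y_0\ne0$, a scalar control never solves $(P)$ under Dirichlet
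conditions. Under Neumann conditions it can do so only if, up to the sign of $y$,
\begin{equation}\label{data}
y_0\equiv c,\qquad y_d\equiv\lambda c,\qquad c>0,\quad\lambda>0 .
\end{equation}
For these data the answer depends on $\lambda$. Our main result, Theorem
\ref{main}, states that the constant control $T^{-1}\ln\lambda$ solves
$(P_\infty)$ for every $T$ if and only if $\lambda\le e^\pi$. It also gives the
exact threshold for each $T\ge L^2/\pi$. Theorem \ref{feedback} draws the
consequences for the feedback law of \cite{YLO}.

The closest earlier work comes from two other fields. First, $E$ is the large
deviation functional of the stochastic heat equation with weak noise \cite{LT}.
Its Euler--Lagrange system is integrable. This was observed in \cite{JKM} and
exploited on the line in \cite{KLD}, then rigorously in \cite{Tsai} for finitely
many pointwise terminal constraints. On a circle, the loss of optimality of the
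uniform path is studied in \cite{SMS,SSM} under one scalar terminal constraint,
by linearization, asymptotics and numerics. For the constraint of \cite{SSM},
these methods indicate that on long circles the uniform path stops being optimal
before it becomes linearly unstable. Second, the same system is a non-monotone
mean field game. For such games, oscillating solutions were constructed by
bifurcation in \cite{Cirant,CN}, and uniqueness was proved for a small
non-monotonicity in \cite{CP}. To our knowledge, no exact threshold of global
optimality has been proved for these time-dependent problems. For results of this
type on elliptic problems, obtained by a different method, see \cite{DEL}.

In Section II we reduce the question to the data \eqref{data}, prove a uniqueness
theorem for extremals, and apply it to $(P_\infty)$ and then to $(P)$. Section III
contains examples.

\section{Characterisation of the optimal control}

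\subsection{Preliminary}

Let $W$ be the space of all $g\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$
that satisfy the Neumann conditions, and let $W_0=\{g\in W:g(0)=g(T)=0\}$. We use
the following standard facts (see \cite{LSU}). The space $W$ embeds in
$C([0,T];H^1(\Omega))$ and in a H\"older space on $\overline Q$. We have
$L^\infty(0,T;L^2)\cap L^2(0,T;H^1)\subset L^6(Q)$, and $g\mapsto g_x$ is compact
from $W$ to $L^4(Q)$. In particular, $W$ is stable under products and under
composition with smooth functions. Since $\|uy\|\le C\|u\|\,\|y\|_{H^1}$, the
energy estimate and Gronwall's lemma give a unique solution $y\in W$ of
\eqref{sys}, which depends continuously on $u\in L^2(Q)$. The Dirichlet problem
with $y_0\in H_0^1(\Omega)$ is well posed in the same way.

\begin{thm}\label{flat}
Let $y_0\neq0$, and impose either Neumann conditions, or Dirichlet conditions with
$y_0\in H^1_0(\Omega)$. If a scalar control solves $(P)$, then the conditions are
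of Neumann type, $y_0$ is constant and $y_d=\lambda y_0$ for some $\lambda>0$.
\end{thm}

\begin{pf}
Let $u$ be such a control and $w(t)=\int_0^tu$. Then $y=e^wz$, where $z$ is the
free solution. For $t>0$, the Fourier series of $z(t,\cdot)$ shows that it is a
nonzero, $2L$-periodic entire function of order at most two.

Choose a closed rectangle in $Q$ on which $z\ne0$, and a smooth $\varphi$
supported in its interior. Then $ye^{\epsilon\varphi}$ is the state of the
admissible control
\[
u+\epsilon\big(\varphi_t-\varphi_{xx}-2\varphi_xz_x/z\big)-\epsilon^2\varphi_x^2 .
\]
We differentiate $J$ at $\epsilon=0$, taking $\varphi=\phi_x$ with $\phi$
compactly supported in the rectangle. The terms $u\varphi_t$ and $u\varphi_{xx}$
integrate to zero, and we get $\iint\big(y^2+ru(z_x/z)_x\big)\phi_x=0$. Hence
there are $t\in(0,T)$ and $C\in\R$ such that
\[
ru(t)\,(zz_{xx}-z_x^2)=z^2\big(C-e^{2w(t)}z^2\big)
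\]
for $x$ in an interval, and therefore for all $x\in\C$.

If $u(t)=0$, then $z(t,\cdot)$ is constant. If $u(t)\neq0$, then $z(t,\cdot)$ has
no complex zero: at a zero of order $m$, the left side has order exactly $2m-2$
and the right side has order at least $2m$. By Hadamard's theorem,
$\pm z(t,\cdot)$ is then the exponential of a real polynomial, so it is constant
by periodicity. A nonzero constant does not satisfy the Dirichlet conditions. In
the Neumann case, the Fourier series shows that $y_0$ is constant, and
$y_d=e^{w(T)}y_0$.
\end{pf}

From now on we assume Neumann conditions and the data \eqref{data}. For $g\in W$
we set
\[
\K g=g_t-g_{xx}-g_x^2 .
\]

\begin{lem}\label{energy}
If $g\in W$ and $g(0)=0$, then
\begin{align}
\|\K g\|_Q^2&=\|g_t-g_x^2\|_Q^2+\|g_{xx}\|_Q^2+\|g_x(T)\|^2,\label{id}\\
\int_0^t\|\K g(s)\|^2ds&\ge2\|g_x(t)\|^2,\qquad t\in[0,T].\label{sup}
\end{align}
\end{lem}

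\begin{pf}
Since $\int_\Omega g_x^2g_{xx}=0$, we have
$\frac d{dt}\|g_x\|^2=-2\int_\Omega(g_t-g_x^2)g_{xx}$. Thus
\[
\|\K g\|^2=\|g_t-g_x^2\|^2+\|g_{xx}\|^2+\tfrac d{dt}\|g_x\|^2
=\|g_t-g_x^2+g_{xx}\|^2+2\tfrac d{dt}\|g_x\|^2,
\]
and we integrate in time.
\end{pf}

\begin{lem}\label{exist}
Fix $w\in H^1(0,T)$ with $w(0)=0$ and $w(T)=\ln\lambda$. Then
\[
U_{ad}=\{\dot w+\K g:g\in W_0\},
\]
and the state of $\dot w+\K g$ is $ce^{w+g}$. Each of the problems $(P)$ and
$(P_\infty)$ has a solution. If one of them has a solution that is not scalar,
then it has at least two solutions.
\end{lem}

\begin{pf}
For bounded $u$ we have $y\ge ce^{-T\|u\|_\infty}$, and $h=\ln(y/c)$ satisfies
$\K h=u$. By \eqref{sup} and the identity
$\frac d{dt}\int_\Omega h=\int_\Omega u+\|h_x\|^2$, the number $\sup|h|$ is
bounded in terms of $\|u\|_Q$, $T$ and $L$. By approximation, $y>0$ on
$\overline Q$ for every $u\in L^2(Q)$. Setting $g=\ln(y/c)-w$ gives the
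description of $U_{ad}$.

Along a minimizing sequence, $\K g_n$ is bounded in $L^2(Q)$. Lemma \ref{energy}
bounds $(g_n)_x$ in $L^6(Q)$, and then $g_n$ in $W$. A subsequence converges
weakly in $W$ and uniformly to some $g\in W_0$, with $\K g_n\rightharpoonup\K g$.
So $g$ gives a solution.

If a solution is not scalar, then $g_x\not\equiv0$. The even, $2L$-periodic
extension of $g$ in $x$ has a least period $2L/n$. Its translate by $L/n$ is again
even and $2L$-periodic. It differs from $g$ and has the same cost.
\end{pf}

\subsection{Uniqueness of the extremals of the problem $(P_\infty)$}

Let $a=T^{-1}\ln\lambda$. By \eqref{id}, for $g\in W_0$,
\begin{equation}\label{Phi}
\Phi_a(g):=E(a+\K g)-E(a)=\|g_t-g_x^2\|_Q^2+\|g_{xx}\|_Q^2-2a\|g_x\|_Q^2 .
\end{equation}
An extremal is a critical point of $\Phi_a$ on $W_0$. We extend an extremal $g$ to
$\R^2$ as a function that is even and $2L$-periodic in $x$, and odd and
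$2T$-periodic in $t$. The reflection in $t$ is the time reversal symmetry known
from weak noise theory (see \cite{SM}). We put
\[
v=g_x,\qquad\rho=a+g_t-v^2 .
\]
Thus $v$ is odd and $\rho$ is even in each variable.

\begin{lem}\label{reg}
Let $a>0$ and let $g$ be an extremal. Then $g\in C^\infty(\R^2)$, $\rho\ge0$, and
\begin{equation}\label{KB}
v_t=(\rho+v^2)_x,\qquad\rho_t=(2\rho v+v_{xx})_x .
\end{equation}
\end{lem}

\begin{pf}
\step{Step 1: The equations.}
Let $\Gamma$ be the torus $(\R/2T\Z)\times(\R/2L\Z)$, and let $W_\Gamma$ be the
analogue of $W$ on $\Gamma$. The extension of $g$ lies in $W_\Gamma$. As in Lemma
\ref{energy},
\[
\int_\Gamma(a+\K\varphi)^2=\int_\Gamma(a+\varphi_t-\varphi_x^2)^2+\varphi_{xx}^2,
\qquad\varphi\in W_\Gamma .
\]
This functional is invariant under the commuting involutions
$\varphi\mapsto\varphi(t,-x)$ and $\varphi\mapsto-\varphi(-t,x)$, whose common
fixed points are the extensions of the elements of $W_0$. Its derivative at $g$ is
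an invariant linear form that vanishes on these fixed points. By averaging, it is
zero. The right side therefore gives the second equation of \eqref{KB} in the sense
of distributions; the first follows from the definition of $\rho$. With
$u=a+\K g=\rho-v_x$, the left side gives
\begin{equation}\label{weak}
\int_\Gamma u\,(\varphi_t-\varphi_{xx}-2v\varphi_x)=0,\qquad\varphi\in W_\Gamma .
\end{equation}

\step{Step 2: Regularity.}
Let $y=e^{at+g}$ and $p=u/y$ on $\R\times(\R/2L\Z)$. In \eqref{weak}, take for
$\varphi$ the periodization in time of $\phi/y$, where $\phi$ is a test function.
We obtain the second of the equations
\[
y_t=y_{xx}+py^2,\qquad-p_t=p_{xx}+p^2y .
\]
The heat kernel of the circle belongs to $L^k_{loc}$ in $(t,x)$ for $k<3$. After a
cutoff in time, Young's inequality shows that $p\in L^j_{loc}$, $j\ge2$, implies
$p\in L^{l}_{loc}$ whenever $1/l>2/j-2/3$. Starting from $j=2$, we get
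$p\in L^{5/2}_{loc}$ and then $p\in L^4_{loc}$. So $p^2y\in L^2_{loc}$, hence
$p_t,p_{xx}\in L^2_{loc}$ and $p$ is H\"older continuous. Schauder estimates now
show that $y$ and $p$ are smooth.

\step{Step 3: The sign.}
By \eqref{weak}, $-u_t=u_{xx}-2(uv)_x$. Let $S$ be the operator that solves this
linear equation backward in time over one period. It preserves integrals, and it
maps nonzero nonnegative continuous functions to positive functions. If
$u(t,\cdot)$ changed sign, we would have $|u(t)|=|Su(t)|<S|u(t)|$ everywhere, and
integration would give a contradiction. So $u$ has a constant sign on $\Gamma$.
Taking $\varphi=g$ in \eqref{weak} gives
\[
\int_\Gamma u^2=\int_\Gamma u\,(a+v^2).
\]
As $a>0$, it follows that $u\ge0$. Finally, $2\rho(t,x)=u(t,x)+u(-t,x)\ge0$.
\end{pf}

The system \eqref{KB} is the Kaup--Boussinesq system, and the Lax pair used below
is that of Kaup \cite{Kaup}. The idea of viewing a Floquet exponent as a conformal
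map onto a slit domain is due to Marchenko and Ostrovskii \cite{MO}; here we apply
it in the time direction. We also need two classical results. Let $V_0$ be real,
smooth and $2L$-periodic, and let $\mathcal X(s)$ be the monodromy matrix of
$4\psi''+V_0\psi=s\psi$ over $[0,2L]$.
\begin{itemize}
\item[(H1)] The spectrum of $4\partial_x^2+V_0$ in $L^2(\R)$ is
$\{s\in\C:\tr\mathcal X(s)\in[-2,2]\}$. It is real, bounded above and unbounded
below. At each of its boundary points in $\R$, the matrix $\mathcal X(s)$ is not
diagonalizable (see \cite{Eastham}).
\item[(H2)] If this spectrum is a half-line, then $V_0$ is constant (Borg's
theorem \cite{Borg,Hoch}).
\end{itemize}

\begin{thm}\label{rigid}
If $0<aT\le\pi$, then $g=0$ is the only extremal.
\end{thm}

\begin{pf}
Let $g$ be an extremal.

\step{Step 1: Two commuting matrices.}
For $\zeta\in\C$, let $s=\zeta^2$ and $V=\frac14(\zeta-v)^2-\frac12\rho$. Consider
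the linear systems
\begin{equation}\label{lax}
\Psi_x=\begin{pmatrix}0&1\\V&0\end{pmatrix}\Psi,\qquad
\Psi_t=\begin{pmatrix}-\frac12v_x&\zeta+v\\
(\zeta+v)V-\frac12v_{xx}&\frac12v_x\end{pmatrix}\Psi .
\end{equation}
They are compatible if $V_t-(\zeta+v)V_x-2v_xV+\frac12v_{xxx}=0$. This expression
equals
\[
-\tfrac12(\zeta-v)\big(v_t-(\rho+v^2)_x\big)
-\tfrac12\big(\rho_t-(2\rho v+v_{xx})_x\big),
\]
which vanishes by \eqref{KB}. Let $\mathcal X$ be the monodromy matrix of the first
system along $t=0$, $0\le x\le2L$. Let $\mathcal T$ be that of the second system
along $x=0$, $0\le t\le2T$. Both are entire in $\zeta$, real for real $\zeta$, and
of determinant one. Compatibility and periodicity give
$\mathcal X\mathcal T=\mathcal T\mathcal X$. Since $v(0,\cdot)=0$, the matrix
$\mathcal X$ is the monodromy matrix of
\[
\mathcal L\psi:=4\psi''+2\rho(0,x)\psi=s\psi .
\]

\step{Step 2: The trace of $\mathcal T$.}
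On $x=0$ we have $v=v_{xx}=0$. For $\zeta\ne0$, write
$\Psi=(\psi,\zeta\theta/2)$. The second system becomes
\begin{equation}\label{time}
\dot\psi=-\tfrac12v_x\psi+\tfrac s2\theta,\qquad
\dot\theta=(\tfrac s2-\rho)\psi+\tfrac12v_x\theta .
\end{equation}
So $\tr\mathcal T=\Delta(s)$, where $\Delta$ is the trace of the monodromy matrix
of \eqref{time}. The function $\Delta$ is entire, and real on $\R$.

For $s=0$ the system is triangular, and $v_x$ is odd in $t$, so $\Delta(0)=2$. For
$s<0$, the system for $(\psi,-\theta)$ has positive off-diagonal coefficients,
because $\rho\ge0$. Its monodromy matrix has positive entries and determinant one.
The product of the diagonal entries thus exceeds one, and
\begin{equation}\label{neg}
\Delta(s)>2\quad\text{for }s<0,\qquad\Delta(0)=2 .
\end{equation}
Next, $\chi=(\psi+\theta,\psi-\theta)$ solves
$\dot\chi=\frac12\big((s-\rho)D+B\big)\chi$, where
\[
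D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
B=\begin{pmatrix}0&-\rho-v_x\\\rho-v_x&0\end{pmatrix}.
\]
For large $|s|$, the periodic substitution $\chi=(I-\frac1{2s}DB)\tilde\chi$
changes the coefficient matrix into $\frac12(s-\rho)D+O(1/|s|)$. Moreover
$\int_0^{2T}\rho(t,0)\,dt=2aT$. Gronwall's lemma then gives
\begin{equation}\label{asy}
\Delta(s)=2\cosh T(s-a)+O\big(e^{T|\re s|}/|s|\big),\qquad|s|\to\infty .
\end{equation}

\step{Step 3: The Floquet exponent.}
Let $\C_+$ be the open upper half-plane. For $s\in\C_+$, take $\zeta$ in the first
quadrant. By (H1), $\mathcal X$ has exactly one eigenvalue of modulus greater than
one. Its spectral projection $\Pi(s)$ has rank one, is holomorphic, and commutes
with $\mathcal T$. Hence $m(s)=\tr(\mathcal T\Pi)$ is an eigenvalue of
$\mathcal T$. It is holomorphic in $\C_+$ and satisfies
\begin{equation}\label{quad}
m^2-\Delta m+1=0 .
\end{equation}
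The cluster set of $m$ at a real point is connected and consists of roots of
\eqref{quad}. So $m$ extends continuously to $\overline{\C_+}$, without zeros.

Fix a large integer $N$. Let $G$ be the set of all $s\in\overline{\C_+}$ such that
$|s-a|\ge(N+\frac12)\pi/T$ and $|s-a-in\pi/T|\ge1/T$ for all $n\in\Z$. This set is
connected, and $|\sinh T(s-a)|\ge\delta e^{T|\re s|}$ on it for some $\delta>0$. By
\eqref{asy},
\[
\Delta^2-4=4\sinh^2\!\big(T(s-a)\big)\,\big(1+O(1/|s|)\big)\quad\text{on }G .
\]
The roots of \eqref{quad} on $G$ are therefore two distinct continuous functions
of the form $e^{\pm T(s-a)}(1+O(1/|s|))$. Indeed, the quadratic formula gives this
for the root with the sign of $\re s$, and the other root is its reciprocal.
Replacing $m$ by $1/m$ if necessary, we have $me^{-T(s-a)}=1+O(1/|s|)$ on $G$. The
maximum principle extends this estimate to the removed discs.

Thus $m=e^{Tq}$, where $q$ is holomorphic in $\C_+$, continuous on
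$\overline{\C_+}$, and
\begin{equation}\label{q}
\Delta=2\cosh Tq,\qquad q(s)=s-a+O(1/|s|).
\end{equation}
Since $\Delta$ is real on $\R$, we have
\[
q(\R)\subset\Sigma:=i\R\ \cup\ \{z:\im z\in\tfrac\pi T\Z\}.
\]
Where $\Delta\ge2$, we have $\im q\in\frac{2\pi}T\Z$. By \eqref{neg}, \eqref{asy}
and \eqref{q}, it follows that $q$ is real for large positive $s$, that $q<0$ on
$(-\infty,0)$, and that $q(0)=0$.

\step{Step 4: The map $q$ omits a vertical segment.}
Let $z\notin\Sigma$ and let $R$ be large. The set $\Sigma$ is contractible, so the
path $q|_{[-R,R]}$ is homotopic in $\Sigma$ to the real segment with the same
endpoints. We apply the argument principle on the upper half-disc of radius $R$ and
use \eqref{q} on the semicircle. It shows that $q=z$ has exactly one solution in
$\C_+$ if $\im z>0$, and none if $\im z<0$.

The map $q$ is open and $\Sigma$ is nowhere dense, so $q(\C_+)\subset\C_+$.
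Moreover $q(\C_+)\cap q(\R)=\emptyset$. Otherwise, by continuity at the boundary,
there would be disjoint open discs $D_1,D_2\subset\C_+$ with
$q(D_2)\subset q(D_1)$, and some $z\notin\Sigma$ would have two preimages.

Let $\omega=\max_\R\im q\ge0$. The closed connected set $q(\R)$ reaches every
height in $[0,\omega]$. A height outside $\frac\pi T\Z$ can be reached only on
$i\R$. So $q(\R)$ contains the segment $[0,i\omega]$, and
\[
q(\C_+)\subset\C_+\setminus[0,i\omega].
\]

\step{Step 5: $q^2=s(s-2a)$.}
The branch of $\sqrt{z^2+\omega^2}$ that behaves like $z$ at infinity maps
$\C_+\setminus[0,i\omega]$ onto $\C_+$. So $F=\sqrt{q^2+\omega^2}$ maps $\C_+$ into
itself, and $F(s)=s-a+O(1/|s|)$. The function $\im F=|\im\sqrt{q^2+\omega^2}|$ has
a continuous boundary value $\nu\ge0$ on $\R$, which vanishes wherever
$q\in\R\cup[0,i\omega]$. In particular $\nu$ has compact support in $[0,\infty)$.
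The Poisson formula for $\im(F(s)-s)$ gives
\[
F(s)=s-a+\frac1\pi\int_0^\infty\frac{\nu(\sigma)}{\sigma-s}\,d\sigma .
\]
For $s<0$ the left side is $-\sqrt{q(s)^2+\omega^2}$, with the positive square
root. Letting $s\uparrow0$, we obtain by monotone convergence
\begin{equation}\label{trace}
a-\omega=\frac1\pi\int_0^\infty\frac{\nu(\sigma)}\sigma\,d\sigma .
\end{equation}
If $\omega<\pi/T$, then $q(\R)\subset\R\cup[0,i\omega]$, so $\nu=0$. If
$\omega\ge\pi/T$, then $\omega\ge a$ by the hypothesis $aT\le\pi$, and
\eqref{trace} again gives $\nu=0$. In both cases $\omega=a$ and $F(s)=s-a$. Thus
\[
\Delta(s)=2\cosh\big(T\sqrt{s(s-2a)}\big).
\]

\step{Step 6: $g=0$.}
At a boundary point of the spectrum of $\mathcal L$, the matrix $\mathcal T$
commutes with a non-diagonalizable matrix, by (H1). It then has a double
eigenvalue, so $\Delta=\pm2$. All these boundary points therefore lie in $[0,2a]$.

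If $s>0$ is outside the spectrum, then $\mathcal X$ has two distinct real
eigenvalues. Its real eigenvectors are eigenvectors of the real matrix
$\mathcal T$, so $|\Delta(s)|\ge2$. But $|\Delta|<2$ on $(0,2a)\setminus\{a\}$.
Hence the spectrum contains $[0,2a]$. Being bounded above and unbounded below, it
equals $(-\infty,2a]$.

By (H2), $\rho(0,\cdot)\equiv a$. By \eqref{KB}, the integral of $\rho$ over a
period in $x$ is conserved, so $\rho$ has mean $a$ on $\Gamma$. Since
$\rho=a+g_t-v^2$, this forces $v=0$. Then $\rho_t=0$, so $\rho\equiv a$ and $g=0$.
\end{pf}

\subsection{Optimal control for the problem $(P_\infty)$}

Theorem \ref{rigid} yields the following nonlinear Wirtinger inequality.

\begin{thm}\label{wirt}
For all $T,L>0$ and all $g\in W_0$ with $g_x\not\equiv0$,
\begin{equation}\label{W}
\|g_t-g_x^2\|_Q\,\|g_{xx}\|_Q>\frac\pi T\,\|g_x\|_Q^2 .
\end{equation}
The constant $\pi/T$ is sharp.
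\end{thm}

\begin{pf}
Take $a=\pi/T$. By Lemma \ref{exist}, $\Phi_a$ has a minimizer, and by Theorem
\ref{rigid} every minimizer is zero. So $\Phi_a>0$ on $W_0\setminus\{0\}$, for
every length of the interval. We apply this to $\ell^2g(t,x/\ell)$ on the interval
$(0,\ell L)$, and obtain
\[
\ell^4\|g_t-g_x^2\|_Q^2+\|g_{xx}\|_Q^2>\frac{2\pi}T\ell^2\|g_x\|_Q^2,
\qquad\ell>0 .
\]
Both norms on the left are nonzero, since $\iint(g_t-g_x^2)=-\|g_x\|_Q^2$ and
$g_x(t,0)=0$. The choice $\ell^2=\|g_{xx}\|_Q/\|g_t-g_x^2\|_Q$ gives \eqref{W}.
Sharpness follows by taking $g=\epsilon\sin(\pi t/T)\cos(\pi x/L)$ and letting
$\epsilon\to0$.
\end{pf}

Let $\tau=\pi T/L^2$, and define
\[
\Lambda=\frac T2\inf_{g\in W_0,\ g_x\not\equiv0}\frac{\|\K g\|_Q^2}{\|g_x\|_Q^2},
\qquad
\Lambda_{lin}=\frac\pi2\min_{n\ge1}\Big(n^2\tau+\frac1{n^2\tau}\Big).
\]
A Fourier expansion shows that the second variation of $\Phi_a$ at $0$ is positive
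definite exactly when $\ln\lambda<\Lambda_{lin}$.

\begin{thm}\label{main}
Consider the system \eqref{sys} with the data \eqref{data}.
\begin{enumerate}
\item The constant control $T^{-1}\ln\lambda$ solves $(P_\infty)$ if and only if
$\ln\lambda\le\Lambda$. It is the only solution if $\ln\lambda<\Lambda$. If
$\ln\lambda>\Lambda$, there are at least two solutions and none is scalar.
\item We always have $\pi\le\Lambda\le\Lambda_{lin}$. Moreover
\[
\Lambda=\frac12\Big(\frac{\pi^2T}{L^2}+\frac{L^2}T\Big)
\ \text{ if }T\ge\frac{L^2}\pi,\qquad
\Lambda=\pi\ \text{ if }T=\frac{L^2}{\pi n^2},\ n=1,2,\dots
\]
\item Fix $L$. If $\lambda\le e^\pi$, the constant control is the only solution
for every $T$. If $\lambda>e^\pi$, it is not a solution for $T=L^2/\pi$, nor for
any sufficiently small $T$.
\end{enumerate}
\end{thm}

\begin{pf}
1. We have $\Phi_a(g)=\|\K g\|_Q^2-\frac2T\ln\lambda\,\|g_x\|_Q^2$, and
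$\Phi_a(g)=\|g_t\|_Q^2$ when $g_x\equiv0$. This proves the first two assertions.
The constant control has the least energy among admissible scalar controls, so the
third assertion follows from Lemma \ref{exist}.

2. The functions $\epsilon\sin(\pi t/T)\cos(n\pi x/L)$, with $\epsilon\to0$, give
$\Lambda\le\Lambda_{lin}$. Now let $g_x\not\equiv0$ and
$\xi=T\|g_{xx}\|_Q^2/(\pi\|g_x\|_Q^2)$. By \eqref{id} and \eqref{W},
\begin{equation}\label{low}
\frac T2\,\frac{\|\K g\|_Q^2}{\|g_x\|_Q^2}>\frac\pi2\Big(\xi+\frac1\xi\Big)\ge\pi .
\end{equation}
Poincar\'e's inequality for $g_x(t)\in H_0^1(\Omega)$ gives $\xi\ge\tau$. If
$\tau\ge1$, we deduce $\Lambda\ge\frac\pi2(\tau+1/\tau)=\Lambda_{lin}$. If
$\tau=n^{-2}$, then $\Lambda_{lin}=\pi$.

3. The first assertion follows from the strict inequality in \eqref{low}. The
second follows from parts 1 and 2, since $\Lambda_{lin}\to\pi$ as $\tau\to0$.
\end{pf}

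\begin{rem}
For $\tau<1$ there is an $n$ with $n^2\tau\in[\frac12,2]$, so that
$\pi\le\Lambda\le5\pi/4$. The energy estimate \eqref{sup} alone gives only
$\Lambda\ge1$. Part 1 also shows that the strict convexity of $E$ does not ensure
uniqueness for distributed controls under an endpoint constraint (compare the last
remark of \cite{YLO}).
\end{rem}

\subsection{Optimal feedback control}

For a scalar control $u=\dot w$ with $w(0)=0$, we have
$J=L\int_0^T(c^2e^{2w}+\frac r2\dot w^2)\,dt$, which is strictly convex in $w$.
So there is a unique best admissible scalar control $u^*$. It is smooth, and with
its state $y^*=y^*(t)$ it satisfies
\begin{equation}\label{ode}
\dot y^*=u^*y^*,\qquad\dot u^*=\frac2r(y^*)^2,\qquad\int_0^Tu^*\,dt=\ln\lambda .
\end{equation}
Integration gives
\[
u^*(t)=\frac{\ln\lambda}T+\frac2{rT}\int_0^T\!\!\int_\alpha^Ty^*(s)^2\,ds\,d\alpha
-\frac2r\int_t^Ty^*(s)^2\,ds .
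\]
For $L=1$, this is the feedback law of \cite[Theorem 6]{YLO} with $B=I$.

\begin{thm}\label{feedback}
Consider the system \eqref{sys} with the data \eqref{data}. The feedback $u^*$ is
the only solution of $(P)$ in each of the following situations:
\begin{itemize}
\item[(a)] $r\le2c^2T^2$;
\item[(b)] $\lambda\le14$;
\item[(c)] $\ln\lambda<\Lambda$ and $r>c^2\lambda^2T^2/(\Lambda-\ln\lambda)$.
\end{itemize}
If $\ln\lambda>\Lambda$, then for all sufficiently large $r$ the problem $(P)$ has
at least two solutions and none is scalar.
\end{thm}

\begin{pf}
For $g\in W_0$, let $f=\K g$, $z=e^g-1$ and
$\mathcal E=\frac2r\big(J(u^*+f)-J(u^*)\big)$. By Lemma \ref{exist}, \eqref{ode}
and an integration by parts in time,
\begin{equation}\label{E1}
\mathcal E=\iint_Qf^2-2u^*g_x^2+\dot u^*(e^{2g}-1-2g).
\end{equation}
We also have $\frac d{dt}\int_\Omega(e^g-1-g)=\int_\Omega(zf-g_x^2)$. We multiply
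this identity by $2(u^*-\beta)$, where $\beta$ is any constant, and integrate in
time. This transforms \eqref{E1} into
\begin{equation}\label{E2}
\mathcal E=\iint_Qf^2-2(u^*-\beta)zf+\dot u^*z^2-2\beta g_x^2 .
\end{equation}
Since $u^*$ is the unique best scalar control, it suffices to show that
$\mathcal E>0$ when $g_x\not\equiv0$. By \eqref{ode}, $\kappa=(u^*)^2-\dot u^*$ is
constant. If $\kappa>0$, then $|u^*|>\sqrt\kappa$, so $u^*$ has a constant sign.

\step{Case 1: $\kappa\le0$.}
With $\beta=0$, \eqref{E2} gives
$\mathcal E=\|f-u^*z\|_Q^2-\kappa\|z\|_Q^2\ge0$. Equality implies
$z_t-z_{xx}=e^gf=u^*e^gz$. Since $z(0)=0$, we then have $g=0$.

\step{Case 2: $\kappa>0$ and $u^*<0$.}
All terms of \eqref{E1} are nonnegative, and the second has a positive integral.

\step{Case 3: $\kappa=b^2$ and $u^*>b>0$.}
Here $u^*>\sqrt{2/r}\,y^*$, that is, $\frac d{dt}(1/y^*)<-\sqrt{2/r}$. Hence
$1/c>T\sqrt{2/r}$, so this case does not occur under (a).

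Under (c), we use $y^*\le c\lambda$ to get
\[
Tu^*(t)\le Tu^*(T)=\ln\lambda+\int_0^Ts\,\dot u^*(s)\,ds
\le\ln\lambda+\frac{c^2\lambda^2T^2}r<\Lambda .
\]
Then $\mathcal E>0$ by \eqref{E1} and the definition of $\Lambda$.

Under (b), we take $\beta=b$ in \eqref{E2} and minimize the integrand with respect
to $z$. Since $\dot u^*=(u^*)^2-b^2$, we obtain
\[
\mathcal E\ge\int_0^T\mu\|f\|^2dt-2b\|g_x\|_Q^2,\qquad
\mu=\frac{2b}{u^*+b}\in(0,1).
\]
One has $\dot\mu=-(u^*-b)\mu=-2b(1-\mu)$. Thus $\mu$ is decreasing and concave.
With $\xi=bT$, it satisfies $\mu(T)=\mu(0)e^\xi/\lambda$ and
$\mu(0)\ge1-e^{-2\xi}$. By concavity,
\[
\mu(t)\ge\mu(T)+\big(\mu(0)-\mu(T)\big)(T-t)/T .
\]
Theorem \ref{main} gives $\|f\|_Q^2\ge\frac{2\pi}T\|g_x\|_Q^2$, and integrating
\eqref{sup} gives $\int_0^T(T-t)\|f\|^2dt\ge2\|g_x\|_Q^2$. Since
$(\pi-1)/\lambda\ge0.15$, it follows that
\[
\frac T2\mathcal E\ge\big(\mu(0)+(\pi-1)\mu(T)-\xi\big)\|g_x\|_Q^2
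\ge\big((1-e^{-2\xi})(1+0.15e^\xi)-\xi\big)\|g_x\|_Q^2 .
\]
It remains to check that $k(\xi):=\xi/(1-e^{-2\xi})<1+0.15e^\xi$. The function
$k(\xi)=\frac12(\xi+\xi\coth\xi)$ is convex, with $k(0)=\frac12$ and
$k(\frac32)<1.58$. So for $\xi\le\frac32$,
\[
k(\xi)\le0.5+0.72\xi<1+0.4\xi\le1+0.15e^\xi .
\]
The function $k(\xi)-\xi$ is decreasing. So for $\xi\ge\frac32$,
\[
k(\xi)<\xi+0.08<\xi+2+\ln0.15\le1+0.15e^\xi .
\]

Finally, let $\ln\lambda>\Lambda$. By Theorem \ref{main}, there is $u_1\in U_{ad}$,
independent of $r$, with $E(u_1)<E(a)\le E(u^*)$. If $y_1$ is its state, then
\[
J(u_1)-J(u^*)\le\|y_1\|_Q^2-\frac r2\big(E(a)-E(u_1)\big)<0
\]
for large $r$. We conclude by Lemma \ref{exist}.
\end{pf}

\section{Examples}

\subsection{The unit interval}

Let $L=1$. For $T=1/\pi$, the constant control has minimal energy if and only if
$\lambda\le e^\pi\approx23.14$. For $T=1$, the condition is
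$\lambda\le e^{(\pi^2+1)/2}\approx229$. For $T=c=1$ and $r=2$, the feedback $u^*$
solves $(P)$ for every $\lambda>0$, by Theorem \ref{feedback}(a).

\subsection{Horizons for which the second variation is misleading}

The equality $\Lambda=\Lambda_{lin}$ does not hold for all horizons. Let
$\frac12\le\tau<\sqrt{3/7}$, so that $\Lambda_{lin}=\frac\pi2(\tau+1/\tau)$, and
take $\ln\lambda=\Lambda_{lin}$. Rescale $t$ and $x$ so that both range over
$(0,\pi)$. Then $\Phi_a(g)$ is a positive multiple of the mean of
\[
(g_t-\tau g_x^2)^2+\tau^2g_{xx}^2-(1+\tau^2)g_x^2 .
\]
For $g=\epsilon\sin t\cos x+\epsilon^2\sin2t\,(\gamma\cos2x-\tau/8)$, the terms of
order $\epsilon^2$ and $\epsilon^3$ have mean zero. The coefficient of
$\epsilon^4$ is
\[
\frac{3\tau^2}{32}+\frac14\Big(2\gamma-\frac\tau4\Big)^2-\frac{\tau\gamma}2
+(3\tau^2-1)\gamma^2=\frac{7\tau^2}{64}-\frac{3\tau\gamma}4+3\tau^2\gamma^2 .
\]
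For $\gamma=1/(8\tau)$ it equals $(7\tau^2-3)/64<0$. Hence
$\Lambda<\Lambda_{lin}$. When $\Lambda<\ln\lambda<\Lambda_{lin}$, the constant
control has a positive definite second variation but does not solve $(P_\infty)$.

\subsection{Large values of $\lambda$}

The saving due to distributed controls can be arbitrarily large. Let $\lambda>1$
and $\eta=\sqrt a$, and take $g(t,x)=\chi(t)G(x)$, where
\[
\chi(t)=\min\{1,\eta t,\eta(T-t)\},\qquad
G(x)=\eta\int_0^x\min\{1,\eta s,\eta(L-s)\}\,ds .
\]
The admissible control $a+\K g=\eta^2+\dot\chi G-\chi G''-\chi^2(G')^2$ is bounded
by $(3+L)\eta^2$. It vanishes outside a set of measure at most $2(L+T)/\eta$.
Therefore
\[
\min_{U_{ad}}E\le2(3+L)^2(L+T)\Big(\frac{\ln\lambda}T\Big)^{3/2},
\]
whereas every admissible scalar control has energy at least $L(\ln\lambda)^2/T$.

\section{Conclusion}

For the Neumann heat equation on an interval with constant positive data, a
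distributed control saves energy over the best scalar control, for some horizon,
exactly when the state must be multiplied by more than $e^\pi$. Two points are not
settled here. For $T<L^2/\pi$, outside the sequence $L^2/(\pi n^2)$, we have only
bounds on the threshold $\Lambda$. For the cost $J$, the feedback is optimal for
all $T$, $c$ and $r$ when $\lambda\le14$, and this fails when $\lambda>e^\pi$; we
do not know whether it holds for $14<\lambda\le e^\pi$.

\begin{thebibliography}{99}
\small
\bibitem{AB} A. Addou and A. Benbrik, Existence and uniqueness of optimal control
for a distributed-parameter bilinear system, J. Dyn. Control Syst. 8 (2002).
\bibitem{Borg} G. Borg, Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe,
Acta Math. 78 (1946).
\bibitem{BL} M. E. Bradley and S. Lenhart, Bilinear optimal control of a Kirchhoff
plate, Systems Control Lett. 22 (1994).
\bibitem{Cirant} M. Cirant, On the existence of oscillating solutions in
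non-monotone mean-field games, arXiv:1711.08047.
\bibitem{CN} M. Cirant and L. Nurbekyan, The variational structure and
time-periodic solutions for mean-field games systems, arXiv:1804.08943.
\bibitem{CP} M. Cirant and A. Porretta, Long time behaviour and turnpike solutions
in mildly non-monotone mean field games, arXiv:2101.09965.
\bibitem{DEL} J. Dolbeault, M. J. Esteban and M. Loss, Rigidity versus symmetry
breaking via nonlinear flows on cylinders and Euclidean spaces, arXiv:1506.03664.
\bibitem{Eastham} M. S. P. Eastham, \emph{The Spectral Theory of Periodic
Differential Equations}, Scottish Academic Press, 1973.
\bibitem{ED} R. El Mezegueldy and Z. Dardour, Sparse optimal control for a class
of infinite-dimensional bilinear systems: optimality conditions and uniqueness,
arXiv:2611.23098.
\bibitem{Hoch} H. Hochstadt, On the determination of a Hill's equation from its
spectrum, Arch. Rational Mech. Anal. 19 (1965).
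\bibitem{JKM} M. Janas, A. Kamenev and B. Meerson, Dynamical phase transition in
large deviation statistics of the Kardar--Parisi--Zhang equation, arXiv:1606.08738.
\bibitem{Kaup} D. J. Kaup, A higher-order water-wave equation and the method for
solving it, Progr. Theoret. Phys. 54 (1975).
\bibitem{KLD} A. Krajenbrink and P. Le Doussal, The inverse scattering of the
Zakharov--Shabat system solves the weak noise theory of the Kardar--Parisi--Zhang
equation, arXiv:2103.17215.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva,
\emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LT} Y. Lin and L.-C. Tsai, Short time large deviations of the KPZ
equation, Comm. Math. Phys. 386 (2021).
\bibitem{MO} V. A. Marchenko and I. V. Ostrovskii, A characterization of the
spectrum of Hill's operator, Math. USSR Sb. 26 (1975).
\bibitem{Pighin} D. Pighin, Nonuniqueness of minimizers for semilinear optimal
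control problems, arXiv:2002.04485.
\bibitem{SSM} T. Schorlepp, P. Sasorov and B. Meerson, Short-time large deviations
of the spatially averaged height of a KPZ interface on a ring, arXiv:2307.03976.
\bibitem{SM} N. R. Smith, A. Kamenev and B. Meerson, Landau theory of the
short-time dynamical phase transitions of the Kardar--Parisi--Zhang interface,
arXiv:1802.07497.
\bibitem{SMS} N. R. Smith, B. Meerson and P. Sasorov, Finite-size effects in the
short-time height distribution of the Kardar--Parisi--Zhang equation,
arXiv:1710.04188.
\bibitem{Tsai} L.-C. Tsai, Integrability in the weak noise theory,
arXiv:2204.00614.
\bibitem{YLO} S. Yahyaoui, L. Lafhim and M. Ouzahra, Problem of optimal control
for bilinear systems with endpoint constraint, arXiv:2107.12663.
\end{thebibliography}

\end{document}
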